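# Risk Bounds for Sample-Compressed Majority Votes: From a Matrix Decomposition to the Optimal Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study majority votes in which every voter is built from λ of the m training examples, and the weights are then learned on the same m examples. We ask how small the average margin can be before the empirical C-bound stops being reliable. For quasi-uniform posteriors, the answer is λ/m + 1/√m, up to logarithmic factors. The PAC-Bayesian analysis of MinCq needs a margin of order (λ/m)^{1/4}, and more recent tools need (λ/m)^{1/2}. In particular, each voter may be trained arbitrarily on √m examples at only a logarithmic cost. The result follows from a uniform deviation bound for the square root of the second moment of the margin. We also show that the analogous bound for general Lipschitz losses is false.

## 1. Previous Work

The setting is that of Germain et al. (2015), who combine the C-bound of Lacasse et al. (2006) with aligned posteriors and sample compression. We borrow several standard ideas: the ghost sample, the decomposition of U-statistics of Hoeffding (1948), and decoupling by random subsets (de la Peña and Giné, 1999). Lemma 4 uses the method of iterated matrix inequalities of Haagerup and Pisier (1993), developed further by Bandeira et al. (2025). For fixed voters, Theorem 10 is essentially the covariance estimation theorem of Rudelson (1999).

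## 2. Introduction

A simple way to build a classifier is to train many voters on subsamples of the data and then learn their weights. It is customary to learn the weights from held-out predictions (Wolpert, 1992), because a voter may have memorized its subsample. The MinCq algorithm holds out nothing. It minimizes the empirical C-bound among quasi-uniform posteriors with a prescribed average margin μ, on the examples from which the voters were built. The values of μ selected in practice are very small. This raises the following question.

> *If each voter is built from λ of the m examples, for which margins μ does a small empirical C-bound guarantee a small risk?*

Germain et al. (2015, Section 7.4) estimate both moments of the margin with an error of order √(λ/m). Since the second moment can be as small as μ², the resulting bound is informative only when μ exceeds (λ/m)^{1/4}. Later second-order bounds (Masegosa et al., 2020; Viallard et al., 2021; Wu et al., 2021) and sharp margin bounds (Larsen and Schalburg, 2025) treat voters that are independent of the examples on which they are evaluated.

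Results for fixed voters can be transferred through a double sample (Catoni, 2007; Steinke and Zakynthinou, 2020), on which a compression sequence costs λ bits. Together with the optimistic rates of Srebro et al. (2010), this leads to a threshold of order √(λ/m). The same order appears in the bound of Foster et al. (2019) for Bagging with learned, capped weights. It is the best threshold that we know of.

On the other hand, a given example is seen by at most a fraction λ/m of the voters. This is the source of the stability of Bagging with fixed weights (Elisseeff et al., 2005; Soloff et al., 2024). We show that λ/m remains the price when the weights are learned. With high probability, all quasi-uniform posteriors of empirical margin μ > 0 satisfy

$$
R_D(B_Q)\ \le\ \Big(\sqrt{\mathcal C_Q^S}+\frac{2\varepsilon}{\mu}\Big)^2,
\qquad \varepsilon=\widetilde O\Big(\frac\lambda m+\frac1{\sqrt m}\Big).
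$$

Both terms of ε are necessary. For λ = √m, the three thresholds discussed above are m^{-1/8}, m^{-1/4} and m^{-1/2}.

The difficulty is that the part of a vote that depends on the sample can have size √(λ/m), far above the margin of interest. Learned weights could cancel this part and leave a small residue that overfits. Section 4 shows that this part is essentially linear in the sample, with a small total variance. Section 5 shows that cancellations within such a linear part are harmless. Section 6 derives the risk bound and applies it to MinCq. Section 7 proves optimality, and shows that the result cannot follow from an argument valid for all Lipschitz losses.

## 3. Basic Definitions

Let $S=(z_1,\dots,z_m)\sim D^m$, where $z_a=(x_a,y_a)\in\mathcal X\times\{-1,1\}$. Throughout, $m\ge2$, $1\le\lambda\le m$, $\delta\in(0,1]$, and

$$\beta=\lambda/m,\qquad p=4\ln(2m/\delta).$$

A voter is indexed by $\theta=(\mathbf i,\omega)$, where $\mathbf i$ is a sequence of at most λ indices from $[m]$ and $\omega\in\{-1,1\}^\lambda$ is a message. A fixed measurable reconstruction function gives the voter $\mathcal R(S_{\mathbf i},\omega):\mathcal X\to[-1,1]$. It is *self-complemented*, meaning that negating ω negates the voter. We write $g_\theta(x,y)=y\,\mathcal R(S_{\mathbf i},\omega)(x)$, and $T(\theta)$ for the set of indices in $\mathbf i$.

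The margin of a posterior $Q$ is $M_Q=\mathbb E_{\theta\sim Q}\,g_\theta$, and the risk of its vote is $R_D(B_Q)=\Pr_D(M_Q\le0)$. For $D'\in\{S,D\}$, let $\mu_1^{D'}$ and $\mu_2^{D'}$ be the first two moments of $M_Q$, and let $\|f\|_{D'}=(\mathbb E_{D'}f^2)^{1/2}$. The C-bound (Germain et al., 2015, Theorem 11) states that, if $\mu_1^{D'}>0$,

$$R_{D'}(B_Q)\le\mathcal C_Q^{D'}:=1-(\mu_1^{D'})^2/\mu_2^{D'} .$$

A posterior is *aligned* on a prior $P$ if both give the same mass to each pair $\{(\mathbf i,\omega),(\mathbf i,-\omega)\}$. It is *quasi-uniform* if, in addition, $P$ is uniform. We may assume that $P$ splits the mass of each pair equally. The aligned posteriors are then exactly the distributions $Q=(1+w)P$ with $|w|\le1$ and $w$ odd in ω. Their margins are

$$M_w:=\mathbb E_{\theta\sim P}\,w(\theta)g_\theta .$$

**Definition 1.** A prior is *exchangeable* if the law of $T(\theta)$ is invariant under permutations of $[m]$. A weight function is *admissible* if $\mathbb E_Pw^2\le1$.

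The uniform priors on sequences of length λ, on sequences of length at most λ, and on subsets of size λ are all exchangeable.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\preceq$ for the positive semi-definite (PSD) order. The symbols $C$, $C_1$ and $\lesssim$ refer to universal constants. For a random matrix, $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$. By Markov's inequality, $\|X\|\le e\|X\|_{L_p}$ except with probability $e^{-p}$.

## 4. The Gram Matrix of Sample-Compressed Voters

In a double sample, the training set is described by a uniform sign vector $\sigma\in\{-1,1\}^m$, of which each voter sees a small part. This section describes how the Gram matrix of the voters depends on σ. We first reduce it to a quadratic polynomial (Section 4.1). We then bound the coefficients of this polynomial against test arrays (Section 4.2), and decompose it by duality (Section 4.3). Until the end of Section 5.1, we assume $p\beta\le1$.

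### 4.1 Reduction to a Quadratic Polynomial

Let $b\in\{0,1\}^m$ have independent entries of mean β, and let $\eta=(b_j\sigma_j)_{j\le m}$.

**Definition 2.** A *local Gram matrix* on $J\subseteq[m]$ is a function $K(\sigma)=\mathbb E_b\,F(\eta)$, where $F$ maps $\{-1,0,1\}^m$ to PSD matrices indexed by $J$, and $F(\eta)_{aa}\le\mathbf 1(\eta_a=0)$ for all $a\in J$.

The diagonal condition says that voters are bounded and abstain on the examples they have seen. Principal submatrices of local Gram matrices are again local Gram matrices.

A *symmetric array* is a family $Y=(Y_{jl})_{j,l\in[m]}$ of symmetric $J\times J$ matrices with $Y_{jl}=Y_{lj}$ and $Y_{jj}=0$. We also regard $Y$ as a block matrix. We write $Y(\sigma)=\sum_{j,l}\sigma_j\sigma_lY_{jl}$ and $\langle R,Y\rangle=\sum_{j,l}\operatorname{tr}(R_{jl}Y_{jl})$.

**Lemma 3.** *Let $K_0=\mathbb E F(\eta)$, and let $R$ be the symmetric array with $R_{jl}=\mathbb E[\eta_j\eta_lF(\eta)]$ for $j\ne l$. Then*

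$$K(\sigma)\preceq2K_0+R(\sigma)+H(\sigma),\qquad\text{where }\|H\|_{L_p}\le2p^2\beta^2m .$$

**Proof.** Write $K(\sigma)=\sum_{B\subseteq[m]}\widehat K_B\sigma^B$, where $\sigma^B=\prod_{j\in B}\sigma_j$. Averaging over a sign that $F$ does not see gives zero, so $\widehat K_B=\mathbb E[\eta^BF(\eta)]$. The functions $\beta^{-|B|/2}\eta^B$ are orthonormal, and Bessel's inequality gives

$$\sum_B\beta^{-|B|}\|\widehat K_B\|_F^2\le\mathbb E\|F\|_F^2\le m^2 .$$

Since $K(-\sigma)$ is PSD, we have $K(\sigma)\preceq K(\sigma)+K(-\sigma)$. The odd degrees cancel in this sum. Its terms of degree 0 and 2 are $2K_0$ and $R(\sigma)$. By Lemma 15, the remainder satisfies

$$\|H\|_{L_p}\le2\Big(\sum_{|B|\ge4}p^{|B|}\|\widehat K_B\|_F^2\Big)^{1/2}\le2(p\beta)^2m.\qquad\blacksquare$$

### 4.2 Testing the Quadratic Term

A block vector $A=(A_1,\dots,A_m)\in(\mathbb R^J)^m$ is called an *atom* in either of two cases:

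1. $|A|^2\le\beta$;
2. $|A|\le1$ and $A$ has a single nonzero block.

For a symmetric array $Y$, let $[Y]$ be the maximum of $A^\top YA'$ over pairs of atoms, and let $V_Y=\sum_{j,l}Y_{jl}^2$.

**Lemma 4.** *For any symmetric array, $\|Y(\eta)\|_{L_p}\lesssim p^2\big([Y]+\beta\|V_Y\|^{1/2}\big)$.*

**Proof.** Normalize so that $[Y]+\beta\|V_Y\|^{1/2}=1$. Let $Y_l$ be the $l$th block column of $Y$. The possible pairs of atoms give

$$\|Y\|\le\beta^{-1},\qquad\|Y_l\|\le\beta^{-1/2},\qquad\|Y_{jl}\|\le1 .$$

By Lemma 16, it suffices to bound $\sum_j\eta_jB_j$, where $B_j=\sum_l\eta'_lY_{jl}$ and $\eta'$ is an independent copy of η.

Stacking the $B_j$ gives the matrix $\sum_l\eta_l'Y_l$, whose norm is $\|\sum_jB_j^2\|^{1/2}$. We have $\sum_lY_l^\top Y_l=V_Y$ and $\sum_lY_lY_l^\top=YY^\top$, both of norm at most $\beta^{-2}$. By Lemma 14(a), the stacked matrix has $L_p$ norm $\lesssim p/\sqrt\beta$.

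Next, $\|\sum_lY_{jl}^2\|=\|Y_j\|^2\le1/\beta$, so the same lemma gives $\|B_j\|_{L_p}\lesssim p$. Taking the maximum over $j$ costs a factor $m^{1/p}\le e$.

A last application of Lemma 14(a), conditionally on $\eta'$, gives

$$\Big\|\sum_j\eta_jB_j\Big\|_{L_p}\lesssim\sqrt{p\beta}\cdot\frac p{\sqrt\beta}+p\cdot p\lesssim p^2.\qquad\blacksquare$$

We also need to keep track of the abstentions. Let $O_j$ be the projection of $\mathbb R^J$ that erases coordinate $j$, with $O_j=I$ if $j\notin J$. An atom is *hollow* if $A_j=O_jA_j$ for all $j$. Let $[Y]^\circ$ be the maximum of $A^\top YA'$ over hollow atoms. Finally, put

$$\Omega=K_0+I,\qquad\|Y\|_\Omega^2=\operatorname{tr}(\Omega V_Y)=\sum_{j,l}\|\Omega^{1/2}Y_{jl}\|_F^2 .$$

**Lemma 5.** *For any symmetric array $Y$,*

$$\langle R,Y\rangle\lesssim p^2\big(|J|\,[Y]^\circ+\beta\sqrt{|J|}\,\|Y\|_\Omega\big).$$

**Proof.** We first prove the inequality with $[Y]$ in place of $[Y]^\circ$. Assume $Y\neq0$, and set

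$$t=[Y]+\beta\|Y\|_\Omega/\sqrt{|J|},\qquad W=I+\beta^2V_Y/t^2,\qquad\widetilde Y_{jl}=W^{-1/2}Y_{jl}W^{-1/2}.$$

Since $W^{-1/2}$ is a contraction, we have $[\widetilde Y]\le t$ and $V_{\widetilde Y}\preceq W^{-1/2}V_YW^{-1/2}\preceq(t/\beta)^2I$. Lemma 4 gives $\|\widetilde Y(\eta)\|_{L_p}\lesssim p^2t$. Moreover, $Y(\eta)\preceq\|\widetilde Y(\eta)\|W$, so

$$\langle R,Y\rangle=\mathbb E\operatorname{tr}\big(F(\eta)Y(\eta)\big)\le\mathbb E\big[\|\widetilde Y(\eta)\|\operatorname{tr}(F(\eta)W)\big].$$

By the choice of $t$, we have $\beta^2\operatorname{tr}(\Omega V_Y)/t^2\le|J|$. Hence $\operatorname{tr}(FW)$ has mean at most $2|J|$ and is always at most $2|J|^2$. Its $L_{p/(p-1)}$ norm is therefore at most $2|J|^{1+1/p}\le2e|J|$. Hölder's inequality gives $\langle R,Y\rangle\lesssim p^2t|J|$, as required.

Now let $Y^\circ_{jl}=O_jO_lY_{jl}O_jO_l$. When $\eta_j\eta_l\ne0$, the rows and columns $j,l$ of $F(\eta)$ vanish. Thus $\langle R,Y\rangle=\langle R,Y^\circ\rangle$, and it suffices to show that

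$$\|Y^\circ\|_\Omega\le3\|Y\|_\Omega\qquad\text{and}\qquad[Y^\circ]\le16[Y]^\circ .$$

The diagonal entries of Ω are at most 2, so $\|\Omega^{1/2}(I-O_jO_l)\|\le2$. Since $\Omega\succeq I$,

$$\|\Omega^{1/2}Y_{jl}^\circ\|_F\le\|\Omega^{1/2}Y_{jl}\|_F+2\|Y_{jl}\|_F\le3\|\Omega^{1/2}Y_{jl}\|_F .$$

This proves the first inequality. For the second, let $G,G'$ be independent uniform subsets of $[m]$, and let $I_G$ be the projection on the coordinates in $G\cap J$. Then $O_l=4\,\mathbb E[\mathbf 1(l\notin G)I_G]$. For any atoms $A,A'$,

$$A^\top Y^\circ A'=16\,\mathbb E\sum_{j,l}\big(\mathbf 1(j\notin G')I_GO_jA_j\big)^\top Y_{jl}\big(\mathbf 1(l\notin G)I_{G'}O_lA'_l\big).$$

Both block vectors on the right are hollow atoms. ∎

### 4.3 A Fixed Part, a Linear Part and a Remainder

The next theorem is the main structural result. The factor β in its second item is what later makes cancellations harmless.

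**Theorem 6.** *For any local Gram matrix $K$ on $[m]$, there is a partition of $[m]$ into at most $1+\log_2m$ sets, on each of which the principal submatrix $K_J$ satisfies*

$$K_J(\sigma)\preceq\Gamma+U(\sigma)U(\sigma)^\top+\kappa(\sigma)I\quad\text{for all }\sigma,\qquad U(\sigma)=\sum_{j=1}^m\sigma_jU_j .$$

*The partition and the matrices $\Gamma\succeq0$ and $U_j$ do not depend on σ. Each $U_j$ has at most $m^2$ columns, and:*

1. *$\Gamma_{aa}\le C_1^2p^2$ for all $a\in J$;*
2. *$\sum_jU_jU_j^\top\preceq\beta\Gamma$;*
3. *row $a$ of $U_a$ is zero for all $a\in J$;*
4. *$\kappa\ge0$ and $\|\kappa\|_{L_p}\lesssim p^6\beta^2m$.*

**Proof.** It suffices to obtain, for every $J$, a decomposition in which item 1 is replaced by $\operatorname{tr}\Gamma\lesssim p^2|J|$. At least half of the rows then satisfy item 1. We restrict the decomposition to these rows and start again with the others.

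Let "sym" denote the orthogonal projection of all arrays onto the symmetric arrays. The right-hand side of Lemma 5 is the support function of the compact convex set

$$Cp^2|J|\operatorname{conv}\{\operatorname{sym}(AA'^\top):A,A'\text{ hollow atoms}\}
+Cp^2\beta\sqrt{|J|}\,\Big\{\operatorname{sym}\big((\Omega^{1/2}Z_{jl})_{j,l}\big):\sum_{j,l}\|Z_{jl}\|_F^2\le1\Big\}.$$

By the separation theorem, $R$ belongs to this set. Write $A(\sigma)=\sum_j\sigma_jA_j$ and $Z(\sigma)=\sum_{j\ne l}\sigma_j\sigma_lZ_{jl}$. It follows that $R(\sigma)$ is the symmetric part of

$$\sum_kc_k\Big(A^k(\sigma)A'^k(\sigma)^\top-\sum_jA_j^k(A_j'^k)^\top\Big)+\Omega^{1/2}Z(\sigma),$$

where the atoms are hollow, $c_k\ge0$, $\sum_kc_k\lesssim p^2|J|$, and $\sum_{j,l}\|Z_{jl}\|_F^2\lesssim p^4\beta^2|J|$.

The symmetric part of a product $\pm XX'^\top$ is at most $\frac12(XX^\top+X'X'^\top)$. We apply this to every product above and sort the resulting terms.

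- For an atom of the first kind, $\sqrt{c_k/2}\,A(\sigma)$ becomes a column of $U(\sigma)$. This gives item 3 and $\sum_j\|U_j\|_F^2\lesssim p^2\beta|J|$.
- For an atom of the second kind, $A(\sigma)A(\sigma)^\top$ does not depend on σ. These terms go into Γ, together with the terms $\sum_jA_jA_j^\top$, the term $\Omega/2$, and the term $2K_0$ of Lemma 3. Their total trace is $\lesssim p^2|J|$.
- We take $\kappa=\|Z(\sigma)\|^2+\|H(\sigma)\|$. Lemma 15 gives $\|Z(\sigma)\|_{L_{2p}}\lesssim p^3\beta\sqrt m$, and item 4 follows.

Adding $\beta^{-1}\sum_jU_jU_j^\top$ to Γ gives item 2 and preserves the trace bound.

Finally, let $\mathbf U$ be the matrix obtained by stacking the $U_j$, and replace it by $(\mathbf U\mathbf U^\top)^{1/2}$. This preserves every product $U_jU_l^\top$ and every zero row, and leaves at most $m^2$ columns. ∎

## 5. A Uniform Bound for the Second Moment of the Margin

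We first study the quadratic form $\sum_a\sigma_av_a^2$ on the vectors allowed by Theorem 6 (Section 5.1). We then return to majority votes (Section 5.2).

### 5.1 Voters That Depend Linearly on the Sample

**Lemma 7.** *For $a\in J$, let $\Phi_a(\sigma)$ be a PSD matrix of dimension at most $2m^2$. Suppose that it is a multilinear polynomial of degree at most 2 that does not involve $\sigma_a$. Then*

$$\Big\|\sum_a\sigma_a\Phi_a\Big\|_{L_p}\lesssim\sqrt p\ \Big\|\max_a\|\Phi_a\|\Big\|_{L_p}^{1/2}\ \Big\|\sum_a\Phi_a\Big\|_{L_p}^{1/2}.$$

**Proof.** Quadratic interpolation gives $\Phi_a(\sigma)=\Phi_a(0)-3\Phi_a(\sigma/3)+3\Phi_a(2\sigma/3)$. Fix $t\in\{0,\frac13,\frac23\}$. Let $G$ contain each index independently with probability $t$, and let $\sigma_G$ be σ with zeros outside $G$. Since $\Phi_a$ does not involve $\sigma_a$,

$$\sum_a\sigma_a\Phi_a(t\sigma)=\frac1{1-t}\,\mathbb E_G\sum_{a\notin G}\sigma_a\Phi_a(\sigma_G).$$

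Given $G$ and $\sigma_G$, the inner sum is a Rademacher series. Its coefficients $\Phi_a(\sigma_G)=\mathbb E[\Phi_a(\sigma)\mid\sigma_G]$ are PSD. By Lemma 14(a), its conditional $L_p$ norm is

$$\lesssim\sqrt p\,\Big(\max_a\|\Phi_a(\sigma_G)\|\cdot\Big\|\sum_a\Phi_a(\sigma_G)\Big\|\Big)^{1/2}.$$

The Cauchy–Schwarz and Jensen inequalities complete the proof. ∎

**Proposition 8.** *Let $\Gamma\succeq0$ have diagonal entries at most 1. Let the $U_j$ have at most $m^2$ columns and satisfy items 2 and 3 of Theorem 6. Except with probability $4me^{-p}$, every vector $u=\Gamma^{1/2}\zeta+U(\sigma)\xi$ with $|\zeta|,|\xi|\le1$ satisfies*

$$\Big|\sum_{a\in J}\sigma_au_a^2\Big|\lesssim p^{3/2}\big(|u|+1+p\beta\sqrt m\big).$$

**Proof.** Fix a scale $\gamma\ge\gamma_0:=1+p^2\beta^2m$, and define

$$W=(\Gamma+\gamma I)^{-1/2},\qquad\Pi=\Gamma W^2=I-\gamma W^2,\qquad B_j=WU_j,\qquad\Lambda=I+\sum_jB_j^\top B_j .$$

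Then $\Pi_{aa}\le1/\gamma$, $\operatorname{tr}\Pi^2\le m/\gamma$, and $\sum_jB_jB_j^\top\preceq\beta\Pi$.

*Step 1: Cancellations are small.* Let $E=\sum_{j\ne l}\sigma_j\sigma_lB_j^\top B_l$. We have

$$\mathbb E\|E\|_F^2\le2\sum_{j,l}\|B_j^\top B_l\|_F^2=2\operatorname{tr}\Big[\Big(\sum_jB_jB_j^\top\Big)^2\Big]\le\frac{2\beta^2m}\gamma\le\frac2{p^2}.$$

By Lemma 15, $\|E\|\le4$ except with probability $e^{-p}$. Also, $|WU(\sigma)\xi|\le|Wu|+|W\Gamma^{1/2}\zeta|\le|u|/\sqrt\gamma+1$. On this event, therefore,

$$\xi^\top\Lambda\xi=|\xi|^2+|WU(\sigma)\xi|^2-\xi^\top E\xi\le7+2|u|^2/\gamma.\tag{1}$$

*Step 2: A new representation of $u$.* Let $N_j=\sqrt\gamma\,WB_j\Lambda^{-1/2}$. From $u=\Pi u+\gamma W^2u$, we obtain $u=Nq$, where

$$N=\Big[\ \Pi^{1/2}\ \ \ \sum_j\sigma_jN_j\ \Big],\qquad q=\begin{pmatrix}\Pi^{1/2}u+\gamma W\zeta\\ \sqrt\gamma\,\Lambda^{1/2}\xi\end{pmatrix}.$$

By (1), $|q|^2\lesssim|u|^2+\gamma$. Moreover, $\sum_jN_j^\top N_j\preceq I$ and $\sum_jN_jN_j^\top\preceq\Pi$. Lemma 14(a) gives $\|N\|_{L_{2p}}\lesssim\sqrt p$.

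*Step 3: Row $a$ hardly depends on $\sigma_a$.* Let $e_a$ be the $a$th basis vector. Since $U_a^\top e_a=0$,

$$N_a^\top e_a=\gamma^{-1/2}\Lambda^{-1/2}U_a^\top(I-\Pi)e_a=-\gamma^{-1/2}\Lambda^{-1/2}B_a^\top W\Gamma e_a .$$

We have $|W\Gamma e_a|^2\le\Gamma_{aa}\le1$. Hence, for every vector $x$,

$$\sum_{a\in J}\langle N_a^\top e_a,x\rangle^2\le\gamma^{-1}\sum_a|B_a\Lambda^{-1/2}x|^2\le|x|^2/\gamma .$$

Let $N^\circ$ be obtained from $N$ by deleting the term in $\sigma_a$ from row $a$, for each $a$. We have just shown that $\|N-N^\circ\|\le\gamma^{-1/2}$.

*Step 4: Conclusion.* The rows $n_a$ of $N^\circ$ are affine in σ, and $\mathbb E|n_a|^2\le2\Pi_{aa}\le2/\gamma$. Lemma 15 gives $\big\|\max_a|n_a|\big\|_{L_{2p}}\lesssim\sqrt{p/\gamma}$. Apply Lemma 7 to $\Phi_a=n_an_a^\top$, and use Step 3 to pass from $N^\circ$ to $N$. This yields

$$\|N^\top\operatorname{diag}(\sigma_a)_{a\in J}\,N\|_{L_p}\lesssim p^{3/2}/\sqrt\gamma .$$

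Thus, except with probability $2e^{-p}$, every $u$ satisfies

$$\Big|\sum_a\sigma_au_a^2\Big|\lesssim p^{3/2}\big(|u|^2/\sqrt\gamma+\sqrt\gamma\big).$$

We always have $|u|\le\sqrt m+\sum_j\|U_j\|\le2m$. Take a union bound over the at most $2m$ scales $\gamma=4^k\gamma_0$ with $0\le k\le\lceil\log_22m\rceil$. For each $u$, use the smallest of these scales with $\sqrt\gamma\ge|u|$. ∎

**Corollary 9.** *Let $K$ be a local Gram matrix on $[m]$, and let $\tau=Cp^{7/2}(1+\beta\sqrt m)$. Except with probability $5m^2e^{-p}$, every $v$ with $vv^\top\preceq2K(\sigma)$ satisfies*

$$\Big|\sum_a\sigma_av_a^2\Big|\le\tau(|v|+\tau).$$

**Proof.** Put $\tau_0=p^3(1+\beta\sqrt m)$, and consider one set $J$ of the partition. By Theorem 6 and Lemma 17, we can write $v_J=\sqrt2C_1p\,u+r$, where $u$ is as in Proposition 8 and $|r|^2\le2\kappa(\sigma)$. Except with probability $e^{-p}$, this gives $|r|\lesssim\tau_0$.

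Removing $r$ changes the quadratic form by at most $|r|(2|v_J|+|r|)$. By Proposition 8,

$$\Big|\sum_{a\in J}\sigma_av_a^2\Big|\lesssim\tau_0(|v_J|+\tau_0).$$

The partition has at most $\min(m,p)$ sets. We take a union bound and sum over them, using $\sum_J|v_J|\le\sqrt p\,|v|$. ∎

### 5.2 Back to Majority Votes

**Theorem 10.** *Let*

$$\varepsilon=C\ln^4\!\Big(\frac{2m}\delta\Big)\Big(\frac\lambda m+\frac1{\sqrt m}\Big).$$

*For any distribution $D$, any reconstruction function and any exchangeable prior, the following holds with probability at least $1-\delta$. For all admissible $w$ and all $t\in[-1,1]$,*

$$\big|\,\|M_w-t\|_S-\|M_w-t\|_D\,\big|\le\varepsilon .$$

**Proof.** We may assume $p\beta\le1$, since otherwise $\varepsilon\ge2$. We may also assume $t=0$. Indeed, give half of the prior mass to an extra index with $T=\emptyset$ and $g\equiv1$. Then $(M_w-t)/2$ is represented by admissible weights.

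*Step 1: The double sample.* Draw independent examples $z_a^+,z_a^-$ for $a\in[m]$, and condition on them. Let $S=(z_a^{\sigma_a})_a$ and $S'=(z_a^{-\sigma_a})_a$. The voters are built from $S$.

Independently of $\theta\sim P$, draw a Binomial$(m,\beta)$ size conditioned to be at least λ. Let $T'$ be a uniform superset of $T(\theta)$ of that size. By exchangeability, $T'$ is distributed as the support of $b$ conditioned to have at least λ elements. This event has probability at least $1/2$, because an integer mean of a binomial law is a median (Kaas and Buhrman, 1980). In particular, $\Pr(a\in T')\le2\beta$.

For each sign $s$, define vectors in $\mathbb R^m$ by

$$h^s_a=g_\theta(z_a^s)\,\mathbf 1(a\notin T'),\qquad v^s=\mathbb E_{\theta,T'}[w(\theta)h^s].$$

The vector $h^s$ depends on σ only through $\sigma_{T'}$. For $|G|\ge\lambda$, set $F^s(\sigma_G)=\mathbb E[h^s(h^s)^\top\mid T'=G]$, and set $F^s=0$ on smaller supports. This defines a local Gram matrix $K^s$. By Cauchy–Schwarz,

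$$v^s(v^s)^\top\preceq\mathbb E\,h^s(h^s)^\top\preceq2K^s(\sigma).$$

*Step 2: Comparing the two samples.* Define $\alpha,\alpha'\ge0$ by $\alpha^2=\sum_a(v_a^{\sigma_a})^2$ and $\alpha'^2=\sum_a(v_a^{-\sigma_a})^2$. By Corollary 9, except with probability $10m^2e^{-p}$, all admissible $w$ satisfy

$$|\alpha^2-\alpha'^2|=\Big|\sum_a\sigma_a\big((v_a^+)^2-(v_a^-)^2\big)\Big|\le\sqrt2\,\tau(\alpha+\alpha')+2\tau^2 .$$

Considering the cases $\alpha+\alpha'\le\tau$ and $\alpha+\alpha'>\tau$ gives $|\alpha-\alpha'|\le4\tau$.

We now remove the abstentions. Since $|T'|$ is independent of θ, their squared effect on either sample is at most

$$\sum_a\big(\mathbb E[|w|\mathbf 1(a\in T')]\big)^2\le2\beta\,\mathbb E[w^2|T'|]\le4\beta^2m .$$

Consequently, on the same event,

$$\big|\,\|M_w\|_S-\|M_w\|_{S'}\big|\le4\tau/\sqrt m+4\beta\qquad\text{for all admissible }w.\tag{2}$$

*Step 3: Removing the ghost sample.* For a fixed function with $|f|\le1$ and $\|f\|_D>0$,

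$$\mathbb E\big(\|f\|_{S'}-\|f\|_D\big)^2\le\frac{\operatorname{Var}(\|f\|_{S'}^2)}{\|f\|_D^2}\le\frac1m .$$

So the two norms differ by at most $2/\sqrt m$ with probability at least $3/4$. This also holds when $\|f\|_D=0$.

Suppose that, for a given $S$, some $w$ has a deviation from $D$ exceeding the bound in (2) by more than $2/\sqrt m$. Since $|M_w|\le1$, inequality (2) then fails with conditional probability at least $3/4$. Such samples have probability at most $\frac{40}3m^2e^{-p}\le\delta$. ∎

Some assumption on the prior is needed. If it is concentrated on a single compression sequence, a voter that memorizes this sequence and abstains elsewhere can have $\|M\|_S=\sqrt{\lambda/m}$ and $\|M\|_D=0$.

## 6. A Bound for the Risk of the Majority Vote

We now turn Theorem 10 into a risk bound, and then into a guarantee for MinCq.

### 6.1 Estimating the C-bound

**PAC-Bound A.** *For any distribution $D$, any self-complemented reconstruction function and any exchangeable prior $P$, the following holds with probability at least $1-\delta$. Every $Q$ aligned on $P$ with $\mu:=\mu_1^S>0$ satisfies*

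$$R_D(B_Q)\le\Big(\sqrt{\mathcal C_Q^S}+\frac{2\varepsilon}\mu\Big)^2 .$$

*If $\mu>2\varepsilon$, then also $\mu_1^D>0$ and $\big|\sqrt{\mathcal C_Q^D}-\sqrt{\mathcal C_Q^S}\big|\le2\varepsilon/\mu$.*

**Proof.** The risk bound is trivial if $\mu\le2\varepsilon$, so assume $\mu>2\varepsilon$. We work on the event of Theorem 10. The identity $4\mu_1^{D'}=\|M_Q+1\|_{D'}^2-\|M_Q-1\|_{D'}^2$ gives $\mu_1^D\ge\mu-2\varepsilon>0$.

Let $r_{D'}=\|M_Q\|_{D'}$, and let $s_{D'}=\min_{|t|\le1}\|M_Q-t\|_{D'}$ be the standard deviation of the margin. Each changes by at most ε between $S$ and $D$. Since $\mathcal C_Q^{D'}=(s_{D'}/r_{D'})^2$, it remains to note that

$$\Big|\frac{s_D}{r_D}-\frac{s_S}{r_S}\Big|\le\frac{|s_D-s_S|}{r_S}+\frac{s_D}{r_D}\cdot\frac{|r_S-r_D|}{r_S}\le\frac{2\varepsilon}\mu ,$$

and to apply the C-bound. ∎

When the empirical C-bound is zero, the risk is therefore

$$\widetilde O\Big(\frac1{\mu^2m}+\frac{\lambda^2}{\mu^2m^2}\Big),$$

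whereas charging λ bits per voter gives the order $\lambda/(\mu^2m)$.

### 6.2 MinCq with a Finite Committee

It is usually impossible to enumerate all compression sequences. A random committee of $m$ voters has the same guarantee.

**Theorem 11.** *Draw $\theta_1,\dots,\theta_n$ independently from an exchangeable prior, and independently of $S$. Theorem 10 and PAC-Bound A hold for all margins $\frac1n\sum_kw_kg_{\theta_k}$ with $w\in[-1,1]^n$, after replacing ε by*

$$\varepsilon_n=C\ln^4\!\Big(\frac{2m}\delta\Big)\Big(\frac\lambda m+\frac1{\sqrt m}+\frac1{\sqrt n}\Big).$$

*The probability is over the sample and the committee.*

**Proof.** Condition on $S,S'$, and regard each $g_\theta$ as a vector in $[-1,1]^{2m}$. Put $\gamma=2pm/n$ and $L=\mathbb E_P[g_\theta g_\theta^\top]+\gamma I$.

The matrices $n^{-1}L^{-1/2}g_{\theta_k}g_{\theta_k}^\top L^{-1/2}$ have norm at most $1/p$, and the sum of their means is at most $I$. By Lemma 14(b), except with probability $e^{-p}$,

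$$\frac1n\sum_kg_{\theta_k}g_{\theta_k}^\top\preceq e^2L .$$

By Cauchy–Schwarz and Lemma 17, every committee margin then equals $eM_{w'}+r$ on the double sample, where $w'$ is admissible and $|r|\le e\sqrt\gamma$. The remainder has norm at most $e\sqrt{2p/n}$ in both $\|\cdot\|_S$ and $\|\cdot\|_{S'}$.

Inequality (2), with the shift by $t$ included as before, therefore extends to these margins at the claimed rate. Step 3 of the previous proof applies unchanged. The failure probability is at most $\frac43(10m^2+1)e^{-p}\le\delta$. ∎

MinCq minimizes $\mathcal C_Q^S$ over the quasi-uniform posteriors with $\mu_1^S\ge\mu$ (Germain et al., 2015, Section 8.1). Run it on this committee and its complements, with a feasible $\mu>2\varepsilon_n$. Applying the two-sided estimate twice shows that its output $\widehat Q$ satisfies

$$\sqrt{R_D(B_{\widehat Q})}\ \le\ \min_{Q:\ \mu_1^S\ge\mu}\sqrt{\mathcal C_Q^D}+\frac{4\varepsilon_n}\mu$$

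with probability at least $1-\delta$, where $Q$ ranges over the same posteriors. No assumption is made on the algorithm that trains the voters.

## 7. Optimality and Limits of the Bound

We first show that both terms of ε are needed, and then that the second moment cannot be replaced by an arbitrary Lipschitz loss. In this section, $P$ is uniform over messages and sequences of length λ.

### 7.1 The Margin Threshold Is Optimal

**Proposition 12.** *Let $m\ge1000$ and $2\le\lambda\le m$. There are a distribution and a self-complemented reconstruction function such that, with probability at least $3/4$, some aligned $Q$ satisfies*

$$\mu_1^S\ge\frac16\Big(\frac\lambda m+\frac1{\sqrt m}\Big),\qquad\mathcal C_Q^S\le\frac{48}m,\qquad R_D(B_Q)\ge\frac12 .$$

**Proof.** In both cases below, the label is a fair sign independent of $x$. Every vote therefore has risk at least $1/2$.

*Case 1: $\lambda\ge\sqrt m$.* Let $x$ be uniform on $[0,1]$. A voter outputs $\omega_1y_a$ at each point $x_a$ of its compression sequence, and 0 elsewhere. With $w=\omega_1$, every training margin is almost surely equal to $1-(1-1/m)^\lambda\ge\lambda/(2m)$. In particular, $\mathcal C_Q^S=0$.

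*Case 2: $\lambda<\sqrt m$.* Let $x=(u,s)$, where $u$ is uniform on $[10m^2]$ and $s$ is an independent uniform table of signs indexed by $[10m^2]^2$. The voter $(\mathbf i,\omega)$ outputs $\omega_1s(u_{i_1},u_{i_2})$.

With probability at least $0.95$, the $u_a$ are distinct. The numbers $y_as_a(u_j,u_l)$ then form an $m\times m^2$ matrix of independent signs. Weight each voter by $\omega_1$ times the sign of the sum of its column.

Each training margin is now an average of $m^2$ independent variables in $[-1,1]$. Their common mean is $\mu_0=\mathbb E|\sum_a\sigma_a|/m$, and comparing the second and fourth moments gives $\mu_0\ge1/\sqrt{3m}$. By Markov's inequality, $\|M_Q-\mu_0\|_S\le4/m$ with probability at least $15/16$. In that case,

$$\mu_1^S\ge\frac1{3\sqrt m},\qquad\mathcal C_Q^S=\min_c\|1-cM_Q\|_S^2\le\|1-M_Q/\mu_0\|_S^2\le\frac{48}m.\qquad\blacksquare$$

Thus, for $\delta<3/4$, PAC-Bound A fails with $\varepsilon=\frac1{30}(\lambda/m+1/\sqrt m)$.

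### 7.2 Lipschitz Losses Can Overfit More

For fixed voters, the contraction principle transfers the rate of the linear loss to every Lipschitz loss. For sample-compressed voters, it does not. The following construction is a counting Bloom filter (Fan et al., 2000), whose counters are stored in the weights modulo a small integer.

**Proposition 13.** *Let $m=\lambda^2$ be large enough. There are a distribution, a self-complemented reconstruction function, a fixed 1-Lipschitz function φ, and a sample-dependent aligned posterior $Q$ such that*

$$\mathbb E\big[\mathbb E_S\,\varphi(M_Q)-\mathbb E_D\,\varphi(M_Q)\big]\ge\frac{m^{-2/5}}{3\ln^2m}.$$

For these parameters, Theorem 10 has the rate $\widetilde O(m^{-1/2})$.

**Proof.** Put $k=\lceil m^{1/10}\rceil$ and $\ell=\ln^2m$. All labels are $+1$. An input $x$ has three independent parts:

- a uniform tag in $[0,1]$, which makes inputs almost surely distinct;
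- a $k\times k\lambda$ table $\chi(x)$ of zeros and ones, with a single 1 placed uniformly and independently in each row;
- a uniform table of signs $s(x)$ of the same shape.

Let "clip" denote truncation to $[-1,1]$. According to the value of $\omega_1\omega_2$, the voter is $\omega_1f_1$ or $\omega_1f_2$, where

$$f_1(x)=\operatorname{clip}\Big(\frac1\ell\sum_{j=1}^\lambda\langle\chi(x_{i_j}),\chi(x)\rangle\mathbf 1(x_{i_j}\ne x)\Big),\qquad f_2(x)=\operatorname{clip}\Big(\frac{\langle s(x_{i_1}),\chi(x)\rangle}{\sqrt{k\ell}}\Big).$$

Let $c=\sum_a\chi(x_a)$, and let $r$ be its entrywise remainder modulo $2k$. The weights of the two kinds of voters are respectively

$$\omega_1\qquad\text{and}\qquad-\omega_1\operatorname{clip}\big(\beta\sqrt{k/\ell}\,\langle s(x_{i_1}),r\rangle\big).$$

Below, $x$ is either a training input or a fresh one, and all errors are measured in expected absolute value.

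*The first kind.* Without clipping, the average of $f_1(x)$ over $\mathbf i$ is

$$\frac\beta\ell\big(\langle c,\chi(x)\rangle-k\,\mathbf 1(x\in S)\big).$$

If no index occurs more than three times in $\mathbf i$, the sum defining $f_1$ is stochastically dominated by three times a binomial variable of mean 1. Clipping then has effect $O(1/m)$. The other sequences form a fraction at most $\lambda^4/m^3=1/m$, and their sum has mean at most 1. The total error is $O(1/m)$.

*The second kind.* Condition on all the tables χ. We have $|r|\le2k^2\sqrt\lambda$, and so $\beta\sqrt{k/\ell}\,|r|\le3/\sqrt\ell$. Before clipping, both the weight and the voter are Rademacher sums of variance at most $9/\ell$. Clipping therefore changes the mean of their product by $O(1/m)$. The weighted average is a mean of $m$ independent terms in $[-1,1]$. It thus equals $-(\beta/\ell)\langle r,\chi(x)\rangle$, with error $O(m^{-1/2})$.

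Each kind has prior mass $1/2$. Hence, with error $O(m^{-1/2})$,

$$M_Q(x)=\frac\beta{2\ell}\big(\langle c-r,\chi(x)\rangle-k\,\mathbf 1(x\in S)\big).$$

The inner product is a multiple of $2k$. Put $\Delta=\beta k/(2\ell)$. The expression above is an even multiple of Δ on fresh inputs, and an odd multiple on training inputs. Let φ be the distance to $2\Delta\mathbb Z$. The expected gap is then at least $\Delta-O(m^{-1/2})$, and $\Delta\ge m^{-2/5}/(2\ln^2m)$. ∎

## 8. Conclusion

For quasi-uniform votes of sample-compressed voters, the empirical C-bound is reliable down to margins of order λ/m + 1/√m, and no further, up to logarithmic factors. The first term is the cost of memorizing a compression sequence, and the second is the usual cost of learning weights. In the second moment of the margin, these two costs simply add. For general Lipschitz losses, the weights and the voters can cooperate to overfit more.

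Our result determines a rate. The constant and the fourth power of the logarithm have not been optimized, and we make no claim about numerical values at practical sample sizes. The exact rate for Lipschitz losses remains open. So does the case of priors that use each example with probability at most λ/m but are not exchangeable.

## Appendix A. Auxiliary Mathematical Results

**Lemma 14** (Tropp, 2012, Theorems 1.1, 1.5 and 1.6; part (a) follows by integrating the tails).

*(a) Let $B_j$ be fixed $d_1\times d_2$ matrices, let $q\ge\max(2,\ln(d_1+d_2))$, and let $\nu^2=\max(\|\sum_jB_jB_j^\top\|,\|\sum_jB_j^\top B_j\|)$. Then*

$$\Big\|\sum_j\sigma_jB_j\Big\|_{L_q}\lesssim\sqrt q\,\nu,\qquad\Big\|\sum_j\eta_jB_j\Big\|_{L_q}\lesssim\sqrt{q\beta}\,\nu+q\max_j\|B_j\| .$$

*(b) Let $X_k$ be independent $d\times d$ PSD matrices with $\|X_k\|\le\rho$ and $\sum_k\mathbb EX_k\preceq I$. Then $\Pr(\|\sum_kX_k\|\ge e^2)\le d\exp(-e^2/\rho)$.*

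**Lemma 15** (Hypercontractivity; O'Donnell, 2014, Chapter 9). *If $f(\sigma)=\sum_B\widehat f_B\sigma^B$ takes values in a Euclidean space and $q\ge2$, then*

$$(\mathbb E|f|^q)^{1/q}\le\Big(\sum_Bq^{|B|}|\widehat f_B|^2\Big)^{1/2}.$$

The vector case follows from the scalar case by Minkowski's inequality.

**Lemma 16** (Decoupling; de la Peña and Giné, 1999, Chapter 3). *Let η have independent, bounded, centered entries, and let $\eta'$ be an independent copy. For any matrices $Y_{jl}$ and any $q\ge1$,*

$$\Big\|\sum_{j\ne l}\eta_j\eta_lY_{jl}\Big\|_{L_q}\lesssim\Big\|\sum_{j\ne l}\eta_j\eta_l'Y_{jl}\Big\|_{L_q}.$$

**Lemma 17.** *If $vv^\top\preceq\sum_kX_kX_k^\top$, then $v=\sum_kX_k\xi_k$ for some vectors with $\sum_k|\xi_k|^2\le1$.*

**Proof.** The set of such sums is compact and convex. Its support function is $x\mapsto(\sum_k|X_k^\top x|^2)^{1/2}$, which dominates $\langle v,x\rangle$. ∎
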